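# How Long a Clean Meta Set Lasts: Sharp Reuse Bounds for Variational Loss Rectification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning methods for noisy labels consult the same $m$ clean examples at each of $T$ training steps. Variational rectification inference (VRI) rests on the claim that a rectifier whose posterior does not collapse generalizes better. We prove a sharp worst-case form of this claim. We assume that the meta-network is trained by SGD with bounded, Lipschitz per-example gradients, and that the classifier, which is otherwise arbitrary, sees it only through fresh posterior samples. Fix the regularity constants and the sum of the meta step sizes, and let $T\gtrsim m$. With a variance floor, the worst-case gap between meta-set and population performance is $\Theta((T/m^4)^{1/6})$ for meta-networks of fixed size, up to $T=m^4$. For smooth meta-networks of any width it is $\Theta((T/m^3)^{1/4})$, up to $T=m^3$. Step-by-step composition certifies only $T\ll m^2$, and a collapsed posterior can overfit within $O(m)$ steps. For smooth losses and affine rectifier families that contain an unbiased correction, we also prove a tight $T^{1/8}/\sqrt m$ bound on the mean squared gradient of the clean population risk when $m^{4/3}\le T\le m^4$.

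## 1 Introduction

A common way to learn from noisy labels is to let a meta-network reweight or rectify the training loss. The meta-network is updated at every step, so that a one-step lookahead of the classifier does well on a small clean meta set (Ren et al., 2018; Shu et al., 2019). Each clean example is therefore used thousands of times. If the classifier adapts to these examples, the meta-gradient stops reflecting the clean distribution.

In VRI (Sun et al., 2026), the meta-network outputs a Gaussian posterior, and the classifier is trained with vectors sampled from it. Its authors report that collapse to a Dirac mass harms generalization. They also report that one or two Monte Carlo samples suffice, and that 100 clean examples can be enough. Their theorem concerns the loss on the meta set itself, so it does not address these observations.

We ask how many steps a meta set can support, and whether the answer depends on collapse. Let $\eta$ be the meta step size, and fix $\eta T$ and the constants of Section 3. The first two rows below hold from $T$ of order $m$ up to the stated horizon.

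| Posterior and meta-network | Worst-case gap | Horizon |
|---|---|---|
| Variance floor, fixed size | $\Theta((T/m^4)^{1/6})$ | $m^4$ |
| Variance floor, smooth, any width | $\Theta((T/m^3)^{1/4})$ | $m^3$ |
| Dirac, one parameter | $\ge 1/12$ once $T\ge\max\{m,6\}$ | $O(m)$ |

The paper makes four contributions.

- We bound the overfitting of a reused meta set with no restriction on the size, convexity or optimizer of the classifier (Theorems 1 and 2).
- We give a probing argument that reduces the average posterior variance of adaptively chosen empirical means to $O(1/m)$, at a constant-factor cost in information (Lemmas 2 and 3).
- We obtain a convergence bound on the clean population risk for affine rectifier families with an unbiased member (Theorem 3).
- We construct instances that match these rates, and instances on which a collapsed posterior fails (Theorems 4 and 5).

Section 2 reviews earlier work. Section 3 gives the model and the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

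## 2 Related Work

**Meta-learning with noisy labels.** Stochastic weights and rectifiers were used by Zhao et al. (2023) and Sun et al. (2022). Iakovleva et al. (2020) observed variance collapse in Monte Carlo meta-learning. Zhang et al. (2025) analyze meta-reweighting in wide networks under a sign condition on the tangent kernel.

**Bi-level generalization.** Bao et al. (2021) prove stability bounds when the inner problem is restarted at each outer step. Ding et al. (2022) and Zhang et al. (2024) allow warm starts. Their nonconvex bounds require smoothness at both levels and step sizes that decay like $1/t$. Vicol et al. (2022) observe that warm starts can carry much validation information into the inner parameters.

**Adaptive data analysis.** Noisy answers allow about $m^2$ adaptive queries (Dwork et al., 2015; Bassily et al., 2016), which is optimal in general (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Mutual information controls overfitting (Russo and Zou, 2016; Xu and Raginsky, 2017), and it can be bounded by composing KL stability (Feldman and Steinke, 2018). Zrnic and Hardt (2019) obtain longer horizons by requiring the analyst to contract or to discount new answers.

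**Pinning and localization.** Reducing posterior correlations by revealing side information is an idea of Montanari (2008) and Raghavendra and Tan (2012). See also Eldan (2020) and El Alaoui and Montanari (2022).

**Relation to this work.** Here the classifier plays the analyst and need not be stable. The quadratic barrier does not apply, because individual meta-gradients are never reported accurately. Our probes follow the pinning idea. The new step uses exchangeability to charge each probe to a single example, which gives a self-bounding inequality. The tracking filter is a standard constant-gain filter, and the lower bounds adapt the boosting attack of Blum and Hardt (2015).

## 3 Method

### 3.1 Preliminaries

**Meta set.** Let $S=(Z_1,\dots,Z_m)$ be i.i.d. from the clean distribution $P$, with $m\ge2$. Write $\bar f=\frac1m\sum_if(Z_i)$ and $Pf=\int f\,dP$. The variable $\omega$ collects the noisy training data, their batch order, the initializations and any noise used in the lookahead. It is independent of $S$. Vector norms are Euclidean.

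**Sampled meta-learners.** The meta-parameter lies in a closed convex set $\Phi\subseteq\mathbb R^p$. For $t=1,\dots,T$,

$$
\phi_t=\Psi_t\Big(\phi_{t-1}+\frac\eta b\sum_{i\in\mathcal B_t}h_t(\phi_{t-1},Z_i)\Big),\qquad v_t\sim q_t(\phi_t).\tag{1}
$$

The meta batch $\mathcal B_t$ consists of $b$ fresh uniform indices, and $b=\infty$ denotes the full average. The sample $v_t$ uses fresh randomness. The map $\Psi_t:\mathbb R^p\to\Phi$ is nonexpansive, which covers projection and weight decay.

The *transcript* is $\Pi_t=(\omega,v_1,\dots,v_t)$. The classifier $\theta_t$ is any function of $\Pi_t$. The objects $h_t,\Psi_t,q_t$ are any measurable functions of $\Pi_{t-1}$ that satisfy the following conditions for every transcript.

- **(A1)** $|h_t(\phi,z)|\le G$, and $h_t(\cdot,z)$ is $L$-Lipschitz on $\Phi$.
- **(A2)** There is a vector-valued map $V_t$, determined by $\Pi_{t-1}$, with
$$D_{\rm KL}(q_t(\phi)\,\|\,q_t(\phi'))\le\tfrac12|V_t(\phi)-V_t(\phi')|^2.$$

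Condition (A2) expresses the absence of collapse. It fails for any Dirac posterior that depends on $\phi$.

**VRI as an instance.** Let $\phi$ contain the parameters of the meta-network and the prior network. Let $\ell$ be the clean loss, $\alpha$ the classifier's step size, and $\hat\theta_t(\phi)$ the lookahead. Put

$$h_t(\phi,z)=-\alpha^{-1}\nabla_\phi\,\ell(\hat\theta_t(\phi);z).\tag{2}$$

Algorithm 1 of Sun et al. (2026) then has the form (1) under two conventions. The actual classifier update draws new Monte Carlo noise, and it does not differentiate through the input of the meta-network.

Their Table 1 applies a sigmoid to the log-variances, so all variances lie in $[1,e]$. Since $e^x-1-x\le x^2$ on $[-1,1]$, the Gaussian KL formula gives (A2). With $k$ Monte Carlo samples, $V_t$ is $\sqrt k$ times the stacked means and log-variances on the training batch. Condition (A1) remains an assumption.

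**The gap.** Define

$$\operatorname{Gap}=\sup_f\ \mathbb E|\bar f-Pf|,$$

where $f=f(\Pi_T,\cdot)$ takes values in a Euclidean unit ball. For example, $f$ may be the 0–1 loss of the final classifier.

**Lemma 1 (Information bound).** $\operatorname{Gap}\le\big(1+\sqrt{2I(S;\Pi_T)}\big)/\sqrt m$.

*Proof.* This is a standard argument, given in Appendix A.1. ∎

For comparison, take $L=0$, $b=\infty$, and $V_t$ Lipschitz. Given the transcript, replacing one example moves $\phi_t$ by at most $2\eta GT/m$. Composition then gives $I(S;\Pi_T)=O(\eta^2T^3/m)$. For fixed $\eta T$, this is useful only when $T\ll m^2$.

### 3.2 A Tracking Prior

Composition charges for the same information at every step. To avoid this, we compare $q_t(\phi_t)$ with a prior $q_t(\mu_t)$ maintained by an observer who tracks $\phi_t$. The observer exists only in the analysis.

The observer must predict empirical meta-gradients to accuracy $m^{-1/2}$, although they may already differ from their population values by much more. We therefore give it weak extra measurements. A *probe* of $f$, where $f(z)\in\mathbb R^p$ and $|f|\le1$, reveals a uniform coordinate $c\in[p]$ and a sign $X$ with conditional mean $\gamma\bar f_c$. Here $0<\gamma\le1/2$.

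**Lemma 2 (Probing).** *Suppose that $Z_1,\dots,Z_m$ are exchangeable given $\mathcal H$, and that $f$ is determined by $\mathcal H$. Put $U_f=\mathbb E|\bar f-\mathbb E[\bar f\mid\mathcal H]|^2$. Then*

$$
I(S;c,X\mid\mathcal H)\le\frac{4\gamma^2}{3p}U_f,\qquad I(Z_1;c,X\mid\mathcal H)\ge\frac{\gamma^2}{2p}U_f^2.
$$

*Proof.* See Appendix A.1. ∎

**The observer.** Fix a budget $K>0$ and a gain $\kappa>0$. Choose an integer $r\ge1$ and $\gamma\le1/2$ with $rT\gamma^2/p=3Km$. The *history* consists of $\omega$ and everything observed so far. Starting from $\nu_0=\phi_0$, step $t$ proceeds as follows.

1. Make $r$ successive probes of $h_t(\nu_{t-1},\cdot)/G$. Let $\hat h_t$ be the conditional mean of $\bar h_t(\nu_{t-1})$ given the resulting history.
2. Predict $\mu_t=\Psi_t(\nu_{t-1}+\eta\hat h_t)$, and choose a matrix $W_t$ from the history. The learner then draws $\mathcal B_t$ and forms $\phi_t$.
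3. Observe $v_t$ and $Y_t=W_t\phi_t+\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector.
4. Set $\nu_t=\operatorname{Proj}_\Phi\big(\mu_t+\kappa W_t^\top(Y_t-W_t\mu_t)\big)$.

Let $U\in[0,1]$ be the average of $U_f$ over the $rT$ probes, each conditioned on the history just before it. Let

$$I_0=\sum_t I(S;v_t,Y_t\mid\text{preceding history}).$$

**Lemma 3 (Self-bounding).** *If $I_0\le K(4+3mU)$, then $mU\le6$ and $I(S;\Pi_T)\le46K$.*

*Proof.* See Appendix A.1. ∎

### 3.3 Generalization Analysis

**Theorem 1 (Quartic horizon).** *Assume (A1) and (A2), with every $V_t$ being $\sqrt J$-Lipschitz. Suppose that*

$$
\rho:=\max\Big\{4\eta L,\ \Big(\frac{J\eta^2G^2}{pb}\Big)^{1/2},\ \Big(\frac{J\eta^2G^2}{pm}\Big)^{1/3}\Big\}\le1.
$$

*Then*

$$I(S;\Pi_T)\le46\,pT\rho,\qquad \operatorname{Gap}\le\frac{1+10\sqrt{pT\rho}}{\sqrt m}.$$

*Proof.* See Appendix A.2. ∎

For fixed $\eta T$, the first two entries of $\rho$ contribute $O(m^{-1/2})$ to the gap. The third contributes $10\,(p^2JG^2\eta^2T^3/m^4)^{1/6}$.

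The next bound has no explicit dependence on $p$. It assumes bounded first and second derivatives of the meta-network, as Lemma 1 of Sun et al. (2026) does.

**Theorem 2 (Cubic horizon at any width).** *Assume (A1) and (A2). Let the Jacobian $DV_t$ satisfy $\|DV_t\|_F^2\le J_F$ and be $\zeta$-Lipschitz in operator norm. Suppose that $bT\ge m$ and $\rho_F:=\eta G\sqrt{J_FT/m}\le1$. With $\Gamma=e^{1+2\eta TL}$,*

$$
\operatorname{Gap}\le\frac1{\sqrt m}+13\Big(\frac{\Gamma^2J_FG^2\eta^2T^3}{m^3}\Big)^{1/4}+21\Big(\frac{\Gamma^2\zeta^2G^4\eta^4T^5}{m^3}\Big)^{1/3}.
$$

*Proof.* See Appendix A.2. ∎

One can take $J_F$ to be $J$ times the output dimension of $V_t$. For fixed $\eta T$ and $m\le T\le m^3$, the bound is $O((T/m^3)^{1/4})$.

### 3.4 Convergence Analysis

Let $F(\theta)=P\ell(\theta;\cdot)$ be the clean population risk, with $\nabla F=P\nabla\ell$. The classifier follows $\theta_t=\theta_{t-1}-\alpha g_t(v_t)$, where the rectified training gradient $g_t(\cdot)$ is determined by $\Pi_{t-1}$. Write $\tilde g_t(\phi)=\mathbb E_{v\sim q_t(\phi)}g_t(v)$. We use (1) and (2) with $\Psi_t=\operatorname{Proj}_\Phi$ and $\hat\theta_t(\phi)=\theta_{t-1}-\alpha\tilde g_t(\phi)$, under three conditions.

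- **(B1)** $\tilde g_t(\phi)=c_t+A_t\phi$ with $\|A_t\|\le a$. Moreover, $\mathbb E_{v\sim q_t(\phi)}|g_t(v)|^2\le M^2$ on $\Phi$, and $\Phi$ has diameter at most $R$.
- **(B2)** Each $\ell(\cdot;z)$ is $\beta$-smooth, $|A_t^\top\nabla\ell|\le G$, and $F(\theta_0)-\inf F\le\Delta$.
- **(B3)** Some fixed $\phi^*\in\Phi$ satisfies $\mathbb E[\tilde g_t(\phi^*)\mid\theta_{t-1}]=\nabla F(\theta_{t-1})$ for all $t$.

As an example, take class-conditional noise with an unknown invertible transition matrix $Q$, and a fresh noisy batch at each step. Rectify the example $(x,\tilde y)$ to $\sum_cv_c\,\ell(\theta;x,c)$, where $v$ is Gaussian with fixed covariance and mean equal to row $\tilde y$ of a matrix $\phi$. The mean gradient is affine. If $\Phi$ contains $Q^{-1}$, then (B3) holds with $\phi^*=Q^{-1}$, the backward correction of Patrini et al. (2017).

**Theorem 3 (Population convergence).** *Let $\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(\theta_t)|^2$. Under (B1)–(B3),*

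$$
\mathcal E_T\le\frac\Delta{\alpha T}+\alpha\beta M\Big(\frac M2+aR\Big)+\frac{R^2}{2\eta T}+\frac{\eta G^2}{2b}+RG\operatorname{Gap}.
$$

*Suppose also that (A2) holds with $\sqrt J$-Lipschitz $V_t$, that $\alpha\beta a^2\le1$, and that $T\ge m^{4/3}$. For $\eta=m^{1/2}T^{-9/8}$, the last three terms are $O(T^{1/8}/\sqrt m)$, with a constant depending only on $p,J,G,R$.*

*Proof.* See Appendix A.3. ∎

The first two terms have the form of the usual bound for nonconvex SGD on fresh clean data. The cost of reusing $m$ clean examples vanishes as long as $T\ll m^4$.

## 4 Further Analysis

### 4.1 Matching Lower Bounds

**Theorem 4 (Sharpness of the gap).** *Fix $\eta,G>0$. In each case below there is a sampled meta-learner satisfying (A1), with $b=\infty$, $L=0$, and Gaussian posteriors of variance $\sigma^2$.*

*(a) Let $p\ge1$, $J=\sigma^{-2}$ and $\rho=\min\{1,(J\eta^2G^2/(pm))^{1/3}\}$. For $\sigma=0$, set $\rho=1$. If $T\rho\ge6$, the learner has $p$ parameters and*
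$$\operatorname{Gap}\ge\tfrac1{12}\min\{1,\sqrt{pT\rho/m}\}.$$
*For $\sigma>0$ it satisfies (A2) with $\sqrt J$-Lipschitz $V_t$.*

*(b) Let $J_F=\sigma^{-2}$ and $4/T\le\rho_F\le1$. For a suitable $p$, the learner satisfies the hypotheses of Theorem 2 with $\zeta=0$, and*
$$\operatorname{Gap}\ge\tfrac1{12}\min\{1,\sqrt{T\rho_F/m}\}.$$

*Proof.* See Appendix A.4. ∎

Overfitting can also damage the classifier, whichever meta step size is chosen.

**Theorem 5 (Sharpness of convergence).** *There is a universal $c>0$ with the following property. Let $T\ge12^4$, $\alpha\ge4/T$ and $\eta>0$. In each case below there is an instance of (B1)–(B3) with $p=\beta=1$, $\Delta=0$, $a=G=R=2$, $M=4$, $b=\infty$ and $v_t\sim\mathcal N(\phi_t,\sigma^2)$ that obeys the stated bound.*

*(a) If $\sigma=1$ and $m^{4/3}\le T\le m^4$, then $\mathcal E_T\ge c\,T^{1/8}/\sqrt m$.*

*(b) If $\sigma=0$, then $\mathcal E_T\ge c\min\{1,\sqrt{T/m}\}$.*

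*Proof.* See Appendix A.4. ∎

For $\alpha=T^{-1/2}$, part (a) matches Theorem 3. At $T=m^2$, for example, the sampled rectifier attains $\mathcal E_T=O(m^{-1/4})$, while the worst-case error of the collapsed one is at least a constant.

### 4.2 Role of the Components

**Sampling number.** Both $J$ and $J_F$ are proportional to $k$. More Monte Carlo samples therefore shorten the worst-case horizons, in proportion to $1/k$.

**The variational term.** Our proofs use the variance floor and not the KL penalty. That penalty alone does not enforce a floor, since it is unchanged when the posterior and the learned prior are rescaled together.

**Scope.** The bounds are in expectation, and we do not claim that their constants are informative at the scale of the VRI experiments. They do not cover Adam, or meta sets selected from the training data. The hard instances are constructed within our assumptions and do not use VRI's logit-multiplying architecture. Theorem 3 does not cover that architecture either, because its mean gradient is not affine in $\phi$. Sharpness refers to the update (1), and other ways of using clean data may do better.

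## 5 Conclusion

Under our assumptions and a fixed total meta step size, posterior sampling lets $m$ clean examples support order $m^4$ steps for a fixed meta-network, and order $m^3$ steps uniformly over widths. Both exponents are exact, and a collapsed posterior can fail after order $m$ steps. This gives a quantitative reason for keeping the posterior of a learned rectifier non-degenerate.

## Appendix A Proofs

### A.1 Information Lemmas

**Proof of Lemma 1.** Fix $f$. The variable $X=|\bar f-Pf|$ has mean at most $m^{-1/2}$, and it changes by at most $2/m$ when one example is replaced. McDiarmid's bound gives

$$\log\mathbb Ee^{\lambda X}\le\lambda/\sqrt m+\lambda^2/(2m)\qquad(\lambda>0).$$

The Donsker–Varadhan inequality states that $\mathbb E_\mu[\lambda X]\le D_{\rm KL}(\mu\|\nu)+\log\mathbb E_\nu e^{\lambda X}$. Apply it with $\mu$ the joint law of $(S,\Pi_T)$ and $\nu$ the product of its marginals, and optimize over $\lambda$. ∎

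**Proof of Lemma 2.** For signs with means $x,y\in[-\frac12,\frac12]$, Pinsker's inequality and the $\chi^2$ bound give

$$\tfrac12(x-y)^2\le D_{\rm KL}\le\frac{(x-y)^2}{1-y^2}\le\tfrac43(x-y)^2.$$

Averaging the upper bound over $c$ proves the first claim.

Put $w=\mathbb E[\bar f\mid Z_1,\mathcal H]-\mathbb E[\bar f\mid\mathcal H]$. The lower bound gives $I(Z_1;c,X\mid\mathcal H)\ge\gamma^2\mathbb E|w|^2/(2p)$. By exchangeability,

$$
U_f=\mathbb E\langle\bar f,\bar f-\mathbb E[\bar f\mid\mathcal H]\rangle=\mathbb E\langle f(Z_1),\bar f-\mathbb E[\bar f\mid\mathcal H]\rangle=\mathbb E\langle f(Z_1),w\rangle\le\sqrt{\mathbb E|w|^2}.
$$

This proves the second claim. ∎

**Proof of Lemma 3.** The batch indices are not observed, and the law of the history depends on $S$ only through its empirical measure. Hence $S$ is exchangeable given the history at any time, and Lemma 2 applies to every probe.

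Let $\mathcal H$ be the final history. The chain rule and the first part of Lemma 2 give

$$I(S;\mathcal H)\le4KmU+I_0\le K(4+7mU).$$

Now apply the chain rule to $I(Z_1;\mathcal H)$ and keep only the probe terms. The second part of Lemma 2 and Jensen's inequality give $I(Z_1;\mathcal H)\ge\frac32KmU^2$.

The examples are independent, so $mI(Z_1;\mathcal H)=\sum_iI(Z_i;\mathcal H)\le I(S;\mathcal H)$. Therefore

$$\tfrac32(mU)^2\le4+7mU.$$

This forces $mU\le6$, and hence $I(S;\Pi_T)\le I(S;\mathcal H)\le46K$. ∎

### A.2 Generalization Bounds

Put

$$d_t=\phi_t-\mu_t,\qquad e_t=\phi_t-\nu_t,\qquad u_t=\bar h_t(\nu_{t-1})-\hat h_t,$$

with $d_0=e_0=0$, and let $D_t=\mathbb E|d_t|^2$. Expected conditional variance decreases as the history grows, so

$$\sum_t\mathbb E|u_t|^2\le G^2TU.\tag{3}$$

Let $\varepsilon_t$ be the batch average in (1) minus $\bar h_t(\phi_{t-1})$. Given $S$ and all variables generated before $\mathcal B_t$, it has mean zero and second moment at most $G^2/b$. Nonexpansiveness gives

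$$|d_t|\le\big|e_{t-1}+\eta\big(\bar h_t(\phi_{t-1})-\bar h_t(\nu_{t-1})\big)+\eta u_t+\eta\varepsilon_t\big|.$$

By (A1) and Young's inequality, for every $c>0$,

$$
\mathbb E_{\mathcal B_t}|d_t|^2\le(1+c)(1+\eta L)^2|e_{t-1}|^2+(1+c^{-1})\eta^2|u_t|^2+\eta^2G^2/b.\tag{4}
$$

The observer's last step gives

$$\mathbb E_{\xi_t}|e_t|^2\le|(\mathrm{Id}-\kappa W_t^\top W_t)d_t|^2+\kappa^2\|W_t\|_F^2.\tag{5}$$

Given the history, $(v_t,Y_t)$ depends on $S$ only through $\phi_t$. Mutual information is at most the mean divergence to any reference law. Taking the law that $(v_t,Y_t)$ would have at $\mu_t$ yields

$$I_0\le\sum_t\mathbb E\Big[D_{\rm KL}(q_t(\phi_t)\|q_t(\mu_t))+\tfrac12|W_td_t|^2\Big].\tag{6}$$

**Proof of Theorem 1.** Take $W_t=\sqrt J\,\mathrm{Id}$, $\kappa=\rho/J$ and $K=pT\rho$. Then (6) gives $I_0\le J\sum_tD_t$.

Use (4) with $c=\rho/2$, and note that

$$(1+\rho/2)(1+\rho/4)^2\le e^\rho\le3,\qquad e^\rho(1-\rho)^2\le1-\rho.$$

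Together with (5), this gives

$$D_t\le(1-\rho)D_{t-1}+\frac{3p\rho^2}J+\frac{3\eta^2}\rho\mathbb E|u_t|^2+\frac{\eta^2G^2}b.$$

Sum over $t$, and use (3) and the definition of $\rho$:

$$I_0\le3pT\rho+\frac{3J\eta^2G^2TU}{\rho^2}+\frac{J\eta^2G^2T}{b\rho}\le K(4+3mU).$$

Lemmas 3 and 1 finish the proof, since $\sqrt{92}<10$. ∎

**Proof of Theorem 2.** We may assume $\zeta>0$, since the case $\zeta=0$ follows by a limit. Take $W_t=DV_t(\mu_t)$ and $\kappa=\rho_F/J_F$. Define

$$
D_*=\frac{\eta^2G^2T^2}m=\kappa T\rho_F,\qquad \pi=\Big(\frac{\Gamma^2\zeta^2TD_*^2}m\Big)^{1/3},
$$

$$
R_*^2=\frac{14\Gamma D_*}\pi,\qquad K=\frac32\Gamma T\rho_F+\frac72m\pi^2.
$$

*A clipped run.* We analyze a modified run in which $v_t$ is drawn from $q_t(\mu_t+\tilde d_t)$, where $\tilde d_t=d_t\min\{1,R_*/|d_t|\}$. The point $\mu_t+\tilde d_t$ lies in $\Phi$ by convexity. The two runs can be coupled to agree unless $\max_t|d_t|>R_*$ in the modified run.

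The modified run is still symmetric in $S$. Thus Lemmas 1 and 3 and inequalities (3)–(5) apply to it, as does (6) with the modified posterior. Taylor's formula gives

$$\tfrac12|V_t(\mu_t+\tilde d_t)-V_t(\mu_t)|^2\le|W_t\tilde d_t|^2+\tfrac14\zeta^2|\tilde d_t|^4.$$

Writing $Q_t=\mathbb E|W_td_t|^2$, we obtain

$$I_0\le\tfrac32\sum_tQ_t+\tfrac14\zeta^2R_*^2\sum_tD_t.\tag{7}$$

*Tracking error.* Since $\kappa\|W_t\|^2\le1$, the right side of (5) is at most $|d_t|^2-\kappa|W_td_t|^2+\kappa^2J_F$. Use (4) with $c=1/T$. Put $\lambda=(1+1/T)(1+\eta L)^2$, so that $\lambda^T\le\Gamma$. Then

$$\mathbb E|e_t|^2+\kappa Q_t\le D_t+\kappa^2J_F\le\lambda\,\mathbb E|e_{t-1}|^2+s_t,$$

where $s_t=2T\eta^2\mathbb E|u_t|^2+\eta^2G^2/b+\kappa^2J_F$. By (3) and $bT\ge m$, we have $\sum_ts_t\le D_*(2+2mU)$. Dividing by $\lambda^t$ and telescoping gives

$$\max\Big\{\kappa\sum_tQ_t,\ \max_tD_t\Big\}\le\Gamma D_*(2+2mU).$$

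Substitution in (7) gives $I_0\le K(2+2mU)$. By Lemma 3, $mU\le6$, and the modified transcript carries information at most $46K$.

*Probability of clipping.* Let $\tau$ be the first $t$ with $|d_t|>R_*$, or $T$ if there is none. The event $\{\tau\ge t\}$ is determined before $\xi_{t-1}$ and $\mathcal B_t$ are drawn. Hence (4) and (5) give

$$\mathbb E\Big[\big(\lambda^{-t}|d_t|^2-\lambda^{-(t-1)}|d_{t-1}|^2\big)\mathbf 1_{\{\tau\ge t\}}\Big]\le s_t.$$

Summing over $t$ gives $\mathbb E|d_\tau|^2\le14\Gamma D_*$. By Markov's inequality, clipping occurs with probability at most $\pi$.

Since $|\bar f-Pf|\le2$, the original run satisfies

$$\operatorname{Gap}\le2\pi+\frac{1+10\sqrt K}{\sqrt m}\le\frac1{\sqrt m}+13\sqrt{\frac{\Gamma T\rho_F}m}+21\pi.$$

This is the stated bound. ∎

### A.3 Convergence

**Proof of Theorem 3.** We combine the descent lemma with the regret argument for online gradient descent (Zinkevich, 2003). Write $\nabla_t=\nabla F(\theta_{t-1})$. Smoothness and the freshness of $v_t$ give

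$$\frac1T\sum_t\mathbb E\langle\nabla_t,\tilde g_t(\phi_t)\rangle\le\frac\Delta{\alpha T}+\frac{\alpha\beta M^2}2.$$

By (B1) and (B3), $\mathcal E_T$ equals the left side plus $\frac1T\sum_t\mathbb E\langle A_t^\top\nabla_t,\phi^*-\phi_t\rangle$.

The function $f_t(z)=A_t^\top\nabla\ell(\theta_{t-1};z)$ is determined by the transcript. It is bounded by $G$, and $Pf_t=A_t^\top\nabla_t$. Since $h_t(\phi,z)=A_t^\top\nabla\ell(\hat\theta_t(\phi);z)$, we also have $|h_t-f_t|\le\alpha\beta aM$. Therefore

$$\mathbb E\langle A_t^\top\nabla_t,\phi^*-\phi_t\rangle\le\mathbb E\langle\bar h_t(\phi_{t-1}),\phi^*-\phi_t\rangle+R(\alpha\beta aM+G\operatorname{Gap}).$$

Optimality of the projection gives

$$2\eta\langle\bar h_t(\phi_{t-1})+\varepsilon_t,\phi^*-\phi_t\rangle\le|\phi^*-\phi_{t-1}|^2-|\phi^*-\phi_t|^2-|\phi_t-\phi_{t-1}|^2.$$

Because $\varepsilon_t$ is conditionally centered,

$$-\mathbb E\langle\varepsilon_t,\phi^*-\phi_t\rangle=\mathbb E\langle\varepsilon_t,\phi_t-\phi_{t-1}\rangle\le\frac{\eta G^2}{2b}+\frac{\mathbb E|\phi_t-\phi_{t-1}|^2}{2\eta}.$$

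Combining these inequalities and telescoping proves the first claim.

For the second claim, (A1) holds with $L=\alpha\beta a^2\le1$. We have $\eta\le T^{-3/4}$ and $(\eta^2/m)^{1/3}=T^{-3/4}$, so $\rho=O(T^{-3/4})$. If $\rho\le1$, Theorem 1 gives $\operatorname{Gap}=O(T^{1/8}/\sqrt m)$. Otherwise $T$ and $m$ are bounded, and $\operatorname{Gap}\le2$ suffices. Finally, $1/(\eta T)=T^{1/8}/\sqrt m\ge T^{-1/4}\ge\eta$. ∎

### A.4 Lower Bounds

Throughout this section, $P$ is uniform on $\{\pm1\}^N$ with $1\le N\le m$, and $\bar Z=\frac1m\sum_iZ_i$.

**Lemma 4.** *Let $u$ be $\bar Z$ plus independent $\mathcal N(0,\tau^2\mathrm{Id})$ noise, where $0\le\tau^2\le1/m$. Put $\lambda=\sqrt{m/(2N)}$ and $f_u(z)=\sin(\lambda\langle u,z\rangle)$. Then $Pf_u=0$,*

$$\mathbb E\bar f_u\ge0.3\sqrt{N/m},\qquad\Pr\big(\bar f_u\ge0.15\sqrt{N/m}\big)\ge1/140.$$

*Proof.* The first claim holds because $f_u$ is odd.

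Write $\langle u,Z_1\rangle=N/m+X$, where $X=\langle u-Z_1/m,Z_1\rangle$. The variable $X$ is symmetric and has variance at most $2N/m$, so $\mathbb E\cos(\lambda X)\ge1/2$. Hence

$$\mathbb E\bar f_u=\sin(\lambda N/m)\,\mathbb E\cos(\lambda X)\ge\tfrac12\sin\sqrt{N/(2m)}\ge0.3\sqrt{N/m}.$$

For the second moment, write $u=(Z_1+Z_2)/m+y$. The coordinates of $y$ are i.i.d., symmetric, and independent of $Z_1,Z_2$. Let $\chi=\mathbb E\cos(2\lambda y_1)$, and let $H$ count the coordinates where $Z_1$ and $Z_2$ agree. Then $H$ and $N-H$ have the same law. The product formula for sines gives

$$
\mathbb Ef_u(Z_1)f_u(Z_2)=\tfrac12\mathbb E\Big[\chi^{N-H}-\chi^H\cos\tfrac{4\lambda H}m\Big]=\tfrac12\mathbb E\Big[\chi^H\big(1-\cos\tfrac{4\lambda H}m\big)\Big]\le\frac{2N}m.
$$

Thus $\mathbb E\bar f_u^2\le3N/m$. The last claim follows from

$$\mathbb E\bar f_u\le\delta+\sqrt{\mathbb E\bar f_u^2\,\Pr(\bar f_u\ge\delta)}$$

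with $\delta=0.15\sqrt{N/m}$. ∎

**A reading block.** Let a coordinate of $\phi$ start at zero. Increase it by $\eta_0\bar Z_j$ at each of $B$ steps, and then decrease it by the same amount at each of $B$ steps. It returns to zero and never exceeds $\eta_0B$ in absolute value.

Its $2B$ Gaussian samples sum to $\eta_0B^2\bar Z_j+\mathcal N(0,2B\sigma^2)$. The transcript therefore reveals $\bar Z_j$ with independent Gaussian noise of variance

$$\tau^2=\frac{2\sigma^2}{\eta_0^2B^3}.\tag{8}$$

**Proof of Theorem 4.** Take $\Phi=\mathbb R^p$, $\Psi_t=\mathrm{Id}$ and $\phi_0=0$.

(a) Let $q_t(\phi)=\mathcal N(\phi,\sigma^2\mathrm{Id})$, $B=\lceil2/\rho\rceil$ and $N=\min\{m,p\lfloor T/(2B)\rfloor\}$. Since $B\le3/\rho$ and $T\rho\ge6$, we have $N\ge\min\{m,pT\rho/12\}$.

Run reading blocks in the $p$ coordinates in parallel, until every $j\le N$ has been read once. The coordinates of $h_t$ are $\pm Gz_j/\sqrt p$ or zero. Thus (A1) holds, and $\eta_0=\eta G/\sqrt p$. By (8), $\tau^2\le1/m$. Lemma 4 gives the claim, since $0.3/\sqrt{12}>1/12$.

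(b) Take $p=N=\min\{m,\lfloor T\rho_F/4\rfloor\}$, so that $N\ge\min\{m,T\rho_F/8\}$. Each sample is one prescribed coordinate of $\phi_t$ plus $\mathcal N(0,\sigma^2)$ noise. This gives $J_F=\sigma^{-2}$ and $\zeta=0$.

Use $h_t(\phi,z)=Gz/\sqrt N$ for the first $\lceil T/2\rceil$ steps, and $h_t=0$ afterwards. In the remaining steps, sample each coordinate $\lfloor T/(2N)\rfloor\ge T/(4N)$ times. Averaging and rescaling reveals $\bar Z$ with noise variance

$$\tau^2\le\frac{16\sigma^2N^2}{\eta^2G^2T^3}=\frac{16N^2}{mT^2\rho_F^2}\le\frac1m.$$

Lemma 4 again gives the claim. ∎

**Proof of Theorem 5.** *Parameters.* In case (a), take $B=\lceil2T^{3/4}\rceil$ and $\eta_0=\sqrt{2m/B^3}$. In case (b), take $B=1$ and $\eta_0=\min\{\eta,1\}$. In both cases $\eta_0B\le1$, and (8) gives $\tau^2\le1/m$. Put

$$N=\min\{m,\lfloor T/(4B)\rfloor\},\qquad\delta=0.15\sqrt{N/m},\qquad s=\sqrt\delta/2.$$

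In case (a), $T^{1/4}/24\le N\le T^{1/4}/8$. In case (b), $N\ge\min\{m,T/8\}$. It therefore suffices to show that $\mathcal E_T\ge c'\delta$ for a universal $c'>0$.

*The instance.* Let $\theta=(x,w)$, where $x\in\mathbb R$ and $w$ is indexed by $\{\pm1\}^N$. Let $F(x)$ be the Huber function with $F(0)=0$ and $F'(x)=\max\{-s,\min\{x,s\}\}$. Define

$$\ell(\theta;z)=F(x)+2^{N/2}\Big(w_z-2^{-N}\sum_{z'}w_{z'}\Big).$$

This loss is 1-smooth, and its population risk is $F$. Take $\Phi=[-1,1]$, $\phi_0=0$, $\theta_0=0$, and

$$g_t(v)=\nabla F(\theta_{t-1})+(v-1)A_t,\qquad A_t=(a_t,\,2^{-N/2}f_t).$$

Here $a_t\in\{0,4s\}$, and $f_t$ is a function with $|f_t|\le1$ and $Pf_t=0$, viewed as a vector. Both are chosen below. With $\hat x$ the lookahead value of $x$,

$$h_t(\phi,z)=a_tF'(\hat x)+f_t(z).$$

We have $|A_t|^2\le1.6$, $|h_t|\le1+\delta$, $|\nabla F|\le0.2$ and $\mathbb E(v-1)^2\le5$. So (B1)–(B3) hold with the stated constants and $\phi^*=1$.

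*Keeping $\phi_t\le1/2$.* Call the first $2BN\le T/2$ steps the first phase. Set $a_t=0$ during this phase and $a_t=4s$ afterwards. Then $x$ remains zero throughout the first phase.

- Suppose $\eta<\eta_0$, which can happen only in case (a). Take $f_t=0$ at every step. Since $\eta_0\le\frac12\sqrt m\,T^{-9/8}$ and $\delta\le T^{1/8}/\sqrt m$, we have $\phi_t\le\eta_0T\delta\le1/2$.
- Suppose $\eta\ge\eta_0$. In the first phase, run $N$ reading blocks with $f_t(z)=\pm(\eta_0/\eta)z_j$. The projection is inactive, and the transcript yields a vector $u$ as in Lemma 4. In the second phase, take $f_t=-f_u$. On the event $\{\bar f_u\ge\delta\}$ we have $\bar h_t\le4s^2-\delta=0$, so $\phi_t\le0$.

In either situation, $\phi_t\le1/2$ throughout the second phase on an event of probability at least $1/140$. This event is independent of the second-phase sampling noises $\xi_t$, where $v_t=\phi_t+\sigma\xi_t$.

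*The error.* On this event, each second-phase step satisfies

$$x_t-x_{t-1}=-\alpha F'(x_{t-1})+4\alpha s(1-v_t)\ge\alpha s(1-4\sigma\xi_t).$$

Fix $t\ge3T/4$. With conditional probability $1/2$, the second-phase noises up to time $t$ have nonpositive sum. In that case $x_t\ge\alpha sT/4\ge s$, so $|\nabla F(\theta_t)|^2=\delta/4$. There are at least $T/8$ such indices $t<T$. Hence

$$\mathcal E_T\ge\frac18\cdot\frac1{280}\cdot\frac\delta4.\qquad∎$$
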